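# The Number of Log-Concave Priors Needed for Low-Rank Matrix Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian low rank inference often starts from a family of log-concave priors, such as the nuclear norm distributions $\propto e^{-\lambda\|X\|_*}$, and lets the data choose among them. We determine how much this can achieve when denoising an $n\times m$ matrix of rank $r$, with $n\le m$. Put $\rho=r/n$ and $\varepsilon=N^{-1/(rn)}$. Over all families of $N$ log-concave priors and all rules for choosing one, the best worst-case squared error has order $nm[\rho+(\rho\varepsilon)^{2/3}]$ for the posterior mean and $nm[\rho+(\rho\varepsilon)^{1/2}]$ for a posterior draw. The lower bounds also hold for hierarchical Bayes. The least $\log N$ that reaches the minimax rate is therefore $\frac12rn\log(n/r)+O(rn)$ for the mean, and twice that for a draw. A single nuclear norm distribution is optimal up to constants among all families of $e^{O(rn)}$ priors, and no hyperprior on $\lambda$ improves its rates.

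## 1 Introduction

An astronomer cleans a stack of faint exposures; an economist looks for the few forces that move hundreds of prices; a geneticist separates ancestry from measurement error. All three want a low rank matrix, together with some idea of how far to trust it.

The simplest model of their task is
$$Y=\Theta+Z,\qquad \Theta\in\mathcal M_r=\{X\in\mathbb R^{n\times m}:\operatorname{rank}X\le r\},$$
where $Z$ has iid standard normal entries and $1\le r\le n\le m$. The minimax squared error has order $rm$, and nuclear norm penalization attains this order (Donoho & Gavish, 2014). That estimate is the posterior mode under the nuclear norm distribution $\mathrm{NND}(\lambda)$, whose density is proportional to $e^{-\lambda\|X\|_*}$.

Segert & Wycoff (2025) worked out the basic properties of this distribution, related it to products of normal matrices, and placed a hyperprior on $\lambda$. In their experiments the resulting posterior mean matches the best $\lambda$ on a grid. They suggest richer hierarchies and weighted nuclear norms as next steps.

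This article asks how far such steps can go. We allow any finite family of log-concave priors and any method of choosing among them, and we find the optimal error up to absolute constants for every $n,m,r$ and $N$. For square matrices of rank one, the mode can achieve error $n$, while the best log-concave prior gives $n^{4/3}$ for the mean and $n^{3/2}$ for a draw. Closing these gaps takes $n^{n/2}$ and $n^n$ priors respectively, up to factors $e^{O(n)}$.

## 2 Background

The closest precedents concern sparse vectors. Castillo & van der Vaart (2012) showed that light-tailed priors overshrink large signals. Castillo et al. (2015) showed that the posterior of the lasso contracts much more slowly than its mode, and Bhattacharya et al. (2016) proved suboptimality when its global scale has a hyperprior. The conflict between shrinking noise and sparing signal, on which our bounds rest, is already present in these works. Their results treat specific families of priors.

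For matrices, Tolbert (2026) samples a nuclear norm posterior by reducing it to a finite mixture of log-concave laws, and observes numerically that the posterior can be poor when the mode is good. Factorization priors, which are continuous mixtures of Gaussians, achieve near-optimal rates in matrix completion (Mai & Alquier, 2015). Lower bounds over all convex penalties are known for point estimation in regression (Celentano & Montanari, 2022). We know of no earlier result that quantifies the value of additional log-concave priors.

We borrow several devices. Signals of diverging size are least favorable in Donoho & Gavish (2014). Bounding a Hessian determinant through the image of the gradient is Alexandrov's method. The joint convexity of $\operatorname{tr}X^\top W^{-1}X$ underlies the algorithm of Argyriou et al. (2008).

## 3 Theoretical Analysis

Throughout, $|\cdot|$ is the Frobenius norm, $\|\cdot\|$ is the operator norm, $c$ and $C$ are positive absolute constants, and
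$$d=nm,\qquad \rho=r/n,\qquad \varepsilon=N^{-1/(rn)}.$$
For a procedure that returns a distribution $\hat\Pi$ with mean $\hat\Theta$, set
$$R_{\rm mean}=\sup_{\Theta\in\mathcal M_r}\mathbb E|\hat\Theta-\Theta|^2,\qquad R_{\rm post}=\sup_{\Theta\in\mathcal M_r}\mathbb E\int|X-\Theta|^2\,\hat\Pi(dX).$$
Since $\mathcal M_r$ contains a subspace of dimension $rm$, we always have $R_{\rm post}\ge R_{\rm mean}\ge rm=d\rho$.

Given priors $\Pi_1,\dots,\Pi_N$, a *selection rule* chooses an index $J$ from $Y$, possibly at random, and returns $\Pi_J(\cdot\mid Y)$. Maximizing the marginal likelihood is one example. *Hierarchical Bayes* returns the posterior under a mixture $\sum_jp_j\Pi_j$.

### 3.1 Basic Properties

For a prior $\Pi$, let $\delta(y)$ and $\Sigma(y)$ be the posterior mean and the $d\times d$ posterior covariance. Let $U(y)=-\log\int e^{-|y-x|^2/2}\Pi(dx)$. Then $\nabla U=y-\delta$ and $\nabla\delta=\Sigma$. When the risk is finite, Stein's identity gives
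$$\mathbb E\operatorname{tr}\Sigma(Y)=\mathbb E\langle Z,\delta(Y)-\Theta\rangle\le\sqrt{dR_{\rm mean}}.\tag{1}$$

A log-concave prior has a density $e^{-V}$ on its affine hull, where $V$ is closed, convex and infinite off that hull. In this case $U$ is convex by Prékopa's theorem, so $0\preceq\Sigma\preceq I$. Let
$$h(x)=\sup_{z\in\operatorname{dom}V}\,[V(z+x)-V(z)]$$
be the recession function of $V$. It is closed and sublinear, and it equals the supremum of $\langle g,x\rangle$ over those $g$ for which $V-\langle g,\cdot\rangle$ is bounded below (Rockafellar, 1970, Theorems 8.5 and 13.3).

**Proposition 3.1.** *For a log-concave prior and all $x,y$, the slope $\langle\nabla U(y+tx),x\rangle$ is nondecreasing in $t$ and tends to $h(x)$ as $t\to\infty$.*

*Proof.* Monotonicity follows from convexity. Translating the integral gives $U(y+tx)\le U(y)+th(x)$, so the limit is at most $h(x)$. If $V-\langle g,\cdot\rangle$ is bounded below, then completing the square shows that $U-\langle g,\cdot\rangle$ is too. Hence the limit is at least $\langle g,x\rangle$. ∎

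The next inequality says that a prior which is flat on a large set leaves a wide posterior.

**Proposition 3.2.** *Let $e^{-V}$ be a log-concave density on $\mathbb R^{n\times m}$. For all $y$ and $\xi$, with $\delta=\delta(y)$ and $G=\nabla U(y)$,*
$$\int \exp\Big(V(\delta)-V(\delta+x)+\langle G,x\rangle-\tfrac12|x-\xi|^2\Big)dx\le\det(2\pi e\,\Sigma(y))^{1/2}.\tag{2}$$

*Proof.* Let $q$ be the posterior density at $y$. Expanding the square shows that $q(\delta)$ times the left side equals $\exp(U(y)+\langle G,\xi\rangle-U(y+\xi))$, which is at most 1. By Jensen's inequality and the Gaussian maximum entropy bound, $\log q(\delta)\ge\int q\log q\ge-\frac12\log\det(2\pi e\Sigma)$. ∎

### 3.2 Lower Bound

The $2\times2$ case shows informally what to expect. The rank one matrices $(1,b)^\top(1,a)$ and $(1,-b)^\top(1,-a)$ have midpoint $\operatorname{diag}(1,ab)$. A convex penalty with curvatures $\kappa_a,\kappa_b$ along $\mathcal M_1$ therefore has slope at most about $\sqrt{\kappa_a\kappa_b}$ away from $\mathcal M_1$. That slope removes noise, whereas slope along $\mathcal M_1$ causes bias. If the latter is limited to $\ell$, a curvature $\kappa_b=N\ell$ can be sustained only on an interval of length about $1/N$. So $N$ priors should increase the useful slope by a factor $\sqrt N$.

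Here is the rigorous version, proved in Appendix B. Write
$$\mathcal K=\{g'+g'':\|g'\|\le1,\ |g''|\le\sqrt r\}.$$

**Proposition 3.3.** *Let $\Pi_1,\dots,\Pi_N$ be log-concave, $\ell\ge\sqrt m$ and $v>0$. Suppose that for each $\Theta\in\mathcal M_r$ there are an index $j$ and an event $\mathcal E$, possibly involving auxiliary randomness, such that*
$$\mathbb P(\mathcal E)\ge\frac1{4N},\qquad \mathbb E[\nabla U_j(Y)\mid\mathcal E]\in\ell\mathcal K,\qquad \mathbb E[\log\det\Sigma_j(Y)\mid\mathcal E]\le d\log v .$$
*Then $v\ge c\,\varepsilon m/\ell^2$.*

**Theorem 3.4.** *For any $N$ log-concave priors, every selection rule and every hierarchical Bayes posterior satisfies*
$$R_{\rm mean}\ge c\,d\,[\rho+(\rho\varepsilon)^{2/3}],\qquad R_{\rm post}\ge c\,d\,[\rho+(\rho\varepsilon)^{1/2}].$$

*Proof.* Let $R$ be the risk in question, which we may assume finite. We may also assume $\varepsilon\ge\rho$, since otherwise $R\ge d\rho$ suffices. Then $N^{1/d}\le\rho^{-\rho}\le2$. We apply Proposition 3.3 with $\ell=8\sqrt{R/r}\ge8\sqrt m$, so its conclusion reads
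$$v\ge c\,\rho\varepsilon\,d/R.\tag{3}$$
By Markov's inequality, for a random index $J$ and nonnegative variables $T_1,T_2$, some event $\mathcal E=\{J=j\}$ has probability at least $1/(4N)$ and satisfies $\mathbb E[T_i\mid\mathcal E]\le4\mathbb ET_i$ for $i=1,2$. We use this in three ways.

*Posterior draws.* For $R_{\rm post}$, hierarchical Bayes is the selection rule that draws $J$ from its posterior. Take $T_1=\|Z\|$ and $T_2=|\delta_J-\Theta|^2+\operatorname{tr}\Sigma_J$. Since $\nabla U_j=Z-(\delta_j-\Theta)$ and $\mathbb E\|Z\|\le2\sqrt m$, the gradient condition holds. By concavity of the logarithm, the determinant condition holds with $v=4R/d$. Now (3) gives the claim.

*The mean under a selection rule.* Take $T_1=\|Z\|$ and $T_2=|\delta_J-\Theta|^2$. The gradient condition holds as before. If $\Pi_j$ lies in a hyperplane, then $\det\Sigma_j=0$ and any $v$ works. Otherwise $\delta_j$ is injective with Jacobian $\Sigma_j$.

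Let $p\le4N(2\pi)^{-d/2}$ be the density of $Y$ given $\mathcal E$. Let $q$ be the normal density with mean $\Theta$ and covariance $(4R/d)I$. Changing variables gives $\mathbb E[q(\delta_j(Y))\det\Sigma_j(Y)/p(Y)\mid\mathcal E]\le1$, so Jensen's inequality yields
$$\mathbb E[\log\det\Sigma_j\mid\mathcal E]\le\log(4N)+\tfrac d2\log(4eR/d).$$
Thus $v=C\sqrt{R/d}$ works, and (3) gives $(R/d)^{3/2}\ge c\rho\varepsilon$.

*The mean under hierarchical Bayes.* Here $\delta=\sum_jw_j\delta_j$ with $w_j\propto p_je^{-U_j}$, and errors of the individual $\delta_j$ might cancel. Draw $J$ with probabilities $w_j(Y)$. Since $\nabla w_j=w_j(\delta_j-\delta)$, Stein's identity gives $\mathbb E[w_jZ]=\mathbb E[w_j(\delta_j-\delta)]$. Equivalently,
$$\mathbb E[\nabla U_j(Y)\mid J=j]=\mathbb E[\Theta-\delta(Y)\mid J=j].$$
So $T_1=|\delta-\Theta|^2$ secures the gradient condition. Take $T_2=\operatorname{tr}\Sigma_J$. By the law of total covariance and (1), $\mathbb ET_2\le\sqrt{dR}$. Thus $v=4\sqrt{R/d}$ works, and we conclude as before. ∎

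The only use we made of $J$ being chosen without knowledge of $\Theta$ was the bound $R\ge rm$. For an oracle that compares the $N$ answers with the ground truth, the same inequalities therefore hold for $\max(R,rm)$.

### 3.3 Matching Construction: Weighted Normal Products

The bound is attained by a variant of the normal product distribution studied by Segert & Wycoff (2025).

**Definition 3.5.** For $\Lambda\succ0$, let $\mathrm{WNP}(\Lambda)$ be the law of $\Lambda^{-1/2}X_1X_2$, where $X_1$ and $X_2$ are independent standard normal matrices of sizes $n\times(n+m+1)$ and $(n+m+1)\times m$.

Given the Wishart matrix $W=\Lambda^{-1/2}X_1X_1^\top\Lambda^{-1/2}$, the columns of the product $X$ are iid $\mathcal N(0,W)$. Our choice of inner dimension cancels the determinants, so $(X,W)$ has density proportional to
$$\exp\big(-\tfrac12\operatorname{tr}X^\top W^{-1}X-\tfrac12\operatorname{tr}\Lambda W\big),\qquad W\succ0.$$
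This is jointly log-concave, and hence so is its marginal $\mathrm{WNP}(\Lambda)$.

Take a $3\varepsilon$-net, in operator norm, of the operator norm unit ball of $\mathbb R^{n\times r}$. The volume bound provides one with at most $\varepsilon^{-rn}=N$ points; if $3\varepsilon\ge1$, use $\{0\}$. Let $P_j$ project onto the column space of the $j$th point, and put
$$\Pi_j=\mathrm{WNP}\big(\lambda^2(\varepsilon P_j+I-P_j)\big).$$
Let $J$ index the net point nearest to the matrix of the top $r$ left singular vectors of $Y$.

**Theorem 3.6.** *With $\lambda^2=m(\rho\varepsilon)^{-1/3}$, this rule has $R_{\rm mean}\le Cd[\rho+(\rho\varepsilon)^{2/3}]$. With $\lambda^2=m(\rho\varepsilon)^{-1/2}$, it has $R_{\rm post}\le Cd[\rho+(\rho\varepsilon)^{1/2}]$.*

The proof is in Appendix C. Comparing the two terms in each rate gives the following.

**Corollary 3.7.** *Fix a sufficiently large constant $K$. The least $N$ for which some selection rule among $N$ log-concave priors has risk at most $Krm$ satisfies*
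$$\log N=\begin{cases}\frac12\,rn\log(n/r)+O_K(rn)&\text{for }R_{\rm mean},\\[2pt] rn\log(n/r)+O_K(rn)&\text{for }R_{\rm post}.\end{cases}$$

## 4 Bayesian Inference with the Nuclear Norm Distribution

We now locate the NND on this scale. Both results are proved in Appendix D.

### 4.1 Fixed $\lambda$

**Proposition 4.1.** *The prior $\mathrm{NND}(\lambda)$ has $R_{\rm mean}\le Cd\rho^{2/3}$ when $\lambda^2=m\rho^{-1/3}$, and $R_{\rm post}\le Cd\rho^{1/2}$ when $\lambda^2=m\rho^{-1/2}$.*

By Theorem 3.4, no family of $e^{O(rn)}$ log-concave priors improves on these rates by more than a constant factor.

### 4.2 Learned $\lambda$

A continuous hyperprior has infinitely many components, so it needs a separate argument. Call a density *invariant* if it is unchanged by the action of $O(n)\times O(m)$.

**Proposition 4.2.** *Every mixture, finite or not, of invariant log-concave densities has $R_{\rm mean}\ge cd\rho^{2/3}$ and $R_{\rm post}\ge cd\rho^{1/2}$.*

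This covers every proper hyperprior on $\lambda$, including the half Cauchy. It also covers every proper hyperprior on the weights of a convex weighted nuclear norm.

## 5 Discussion

Learning a penalty, or a whole convex profile of penalties on the singular values, can remove the need for tuning. It cannot improve the worst-case rates of the NND. A conditionally log-concave model must break orthogonal invariance to do better, and each halving of its risk costs on the order of $rn$ further bits of hyperparameter. Our construction spends these bits on the column space.

The results concern full observation, known noise variance and signals of unrestricted size, and the upper bounds use the value of $r$. Theorem 3.6 shows that the lower bound is sharp for selection rules. For hierarchical Bayes we have shown sharpness only when $\log N=O(rn)$. Whether posterior weights can match the best selection rule for larger $N$ remains open.

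## A Volumes, Hessians and Spectral Maps

We use the following standard facts.

**(A1) Volumes.** A standard normal $k\times m$ matrix with $k\le m$ has $\mathbb E\|Z\|\le2\sqrt m$ and $\mathbb E\|Z\|^{2q}\le C_qm^q$. Its density is below $1/2$, so Markov's inequality shows that the operator norm unit ball has volume at least $(4\sqrt m)^{-km}$. The Euclidean unit ball of $\mathbb R^k$ has volume between $(2/\sqrt k)^k$ and $(5/\sqrt k)^k$.

**(A2) Dual Sudakov inequality** (Pajor & Tomczak-Jaegermann, 1986). A Euclidean ball of radius $t$ is covered by $\exp(Ct^2(\mathbb E\|Z\|)^2)$ unit balls of a norm $\|\cdot\|$. Hence $\mathcal K$ is covered by $C^{rm}$ operator norm balls of radius 2.

**(A3) Alexandrov's theorem and the area formula** (Ambrosio et al., 2008, §5.5). Suppose $\varphi$ becomes convex after adding a quadratic. At almost every point, which we call *regular*, $\varphi$ has a second order expansion and its subdifferential has the corresponding first order expansion. If $\nabla\varphi$ is injective on a measurable set $S$ of regular points where $\nabla^2\varphi\succ0$, then $\int_S\det\nabla^2\varphi\le\operatorname{vol}\nabla\varphi(S)$.

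**(A4) Divergences.** If $f$ acts on the eigenvalues $w_i$ of a symmetric matrix, its divergence is $\sum_{i\le k}\frac{f(w_i)-f(w_k)}{w_i-w_k}$, with $f'(w_i)$ for $i=k$. If $f$ acts on the singular values $\sigma_i$ of an $n\times m$ matrix, its divergence is (Candès et al., 2013)
$$\sum_if'(\sigma_i)+(m-n)\sum_i\frac{f(\sigma_i)}{\sigma_i}+2\sum_{i<k}\frac{\sigma_if(\sigma_i)-\sigma_kf(\sigma_k)}{\sigma_i^2-\sigma_k^2}.$$

## B Curvature Bound Proof

We parametrize $\mathcal M_r$ by $u=(B,A)\mapsto BA$, with $B\in\mathbb R^{n\times r}$ and $A\in\mathbb R^{r\times m}$. Increments are written $w=(b,a)$. We identify quadratic forms in $w$ with symmetric matrices, and $H_{bb},H_{aa}$ denote the diagonal blocks of $H$.

### B.1 Hessian Determinants

**Lemma B.1.** *Let $\mathcal G_j\subset\mathcal K$ be at most $N$ nonempty compact sets, and let $F_j(u)=\max_{g\in\mathcal G_j}\langle g,BA\rangle$. For all $u$ in a set of positive measure, every $j$ and every maximizer $g$ at $u$ satisfy*
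$$F_j(u+w)-\langle g,(B+b)(A+a)\rangle=\tfrac12Q(w)+o(|w|^2),$$
*where $Q\succeq0$, and $H=I+Q$ obeys*
$$\det H\le C^{rm}N,\qquad\det H_{bb}\le C^{rn}N.$$

*Proof.* Let $\hat g$ be the Hessian of $u\mapsto\langle g,BA\rangle$. Then $\hat gu=(gA^\top,B^\top g)$ and $\|\hat g\|=\|g\|$. These Hessians are uniformly bounded, so (A3) applies to $F_j$. The function $F_j-\langle g,BA\rangle$ is nonnegative and vanishes at $u$. At a regular point we therefore have $\nabla F_j=\hat gu$, and the expansion holds with $Q=\nabla^2F_j-\hat g\succeq0$.

Let $\Omega=\{|B|\le\sqrt r,\ \|A\|\le1\}$. Fix $j$ and a center $g_0$ of the cover in (A2). Let $S$ consist of the regular points of $\Omega$ at which some maximizer has $\|g-g_0\|\le2$. Up to a null set, $S$ is closed. Put
$$\varphi(u)=F_j(u)-\langle g_0,BA\rangle+\tfrac32|u|^2 .$$
At each point of $S$, the strictly convex quadratic $\langle g-g_0,BA\rangle+\frac32|u|^2$ touches $\varphi$ and lies below it everywhere. So $\varphi$ lies strictly above its tangent plane away from that point, and $\nabla\varphi$ is injective on $S$.

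On $S$, both components of $\nabla\varphi=(\hat g-\hat g_0)u+3u$ have Frobenius norm at most $5\sqrt r$. Also $\nabla^2\varphi=Q+\hat g-\hat g_0+3I\succeq H$. By (A3) and (A1),
$$\int_S\det\nabla^2\varphi\le500^{rm}\operatorname{vol}\Omega .$$
Sum over $j$ and $g_0$ and apply Markov's inequality. This gives the first determinant bound, for all $j$ and all maximizers, outside a quarter of $\Omega$.

For the second bound, fix $A$. The function $B\mapsto F_j(B,A)+\frac12|B|^2$ is strictly convex. At regular points of $\Omega$ its Hessian is $H_{bb}$, and its gradient $gA^\top+B$ has Frobenius norm at most $3\sqrt r$. By (A3) and Fubini's theorem, $\int_\Omega\det H_{bb}\le3^{rn}\operatorname{vol}\Omega$. Summing over $j$ gives the second bound outside another quarter of $\Omega$. ∎

### B.2 Volume Computation

**Lemma B.2.** *Let $H\succeq I$, and let $\Psi:\mathbb R^{n\times m}\to[0,\infty]$ be sublinear with $\Psi(ba)\le\frac12H(b,a)$ for all $b,a$. Put*
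$$\kappa=(\det H)^{\frac1{rm}}(\det H_{bb})^{\frac1{rn}-\frac1{rm}}.$$
*Then $\{x:\Psi(x)\le rn,\ |x|^2\le2r^2n\}$ has at least the volume of a Euclidean ball of radius $r\sqrt{n/\kappa}$.*

*Proof.* Every matrix is a sum of rank one matrices, so $\Psi$ is finite. Stack the columns $b_i$ of $b$ into one vector and the rows $a_i$ of $a$ into another. Let $H_s$ be the Schur complement of $H_{aa}$ in $H$, so that $I\preceq H_s\preceq H_{bb}$.

Factor $H_s^{-1}=LL^\top$ and $H_{aa}^{-1}=MM^\top$, with $L$ block *lower* triangular and $M$ block *upper* triangular, each having $r$ diagonal blocks. Completing the square gives a matrix $T$ such that
$$b=L\xi,\quad a=T\xi+M\zeta\quad\Longrightarrow\quad H(b,a)=|\xi|^2+|\zeta|^2.$$

Choose $S_1,\dots,S_r\in\mathbb R^{n\times m}$ with $\sum_i|S_i|^2\le rn$. Let $\xi$ be standard normal and set $\zeta_i=S_i^\top\xi_i$. Then $b_i$ involves only $\xi_1,\dots,\xi_i$, while $(M\zeta)_i$ involves only $\xi_i,\dots,\xi_r$. Therefore
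$$x:=\mathbb E\sum_ib_ia_i^\top=x_0+\sum_iL_{ii}S_iM_{ii}^\top,$$
where $x_0$ does not depend on the $S_i$.

We have $\mathbb E|a|^2\le\mathbb EH(b,a)\le2rn$, so Jensen's inequality gives $\Psi(x)\le rn$. Since $\operatorname{Cov}(b)\preceq I$, every $G$ with $|G|=1$ satisfies
$$\langle G,x\rangle^2\le\Big(\sum_i\mathbb E|G^\top b_i|^2\Big)\mathbb E|a|^2\le2r^2n.$$
Thus $x$ lies in the required set.

As the $S_i$ vary, $x$ fills an ellipsoid with the volume of a ball of radius $\sqrt{rn}\,(\det\Gamma)^{1/(2d)}$, where $\Gamma=\sum_iL_{ii}L_{ii}^\top\otimes M_{ii}M_{ii}^\top$. By Minkowski's determinant inequality and the AM–GM inequality,
$$(\det\Gamma)^{1/d}\ge r(\det H_s)^{-\frac1{rn}}(\det H_{aa})^{-\frac1{rm}}\ge r/\kappa .$$
The last step uses $\det H=\det H_s\det H_{aa}$, $H_s\preceq H_{bb}$ and $n\le m$. ∎

### B.3 Complete Result

We now prove Proposition 3.3.

*Step 1: large signals.* Let $\mathcal G_j$ be the set of $g\in\mathcal K$ such that $\ell\langle g,\cdot\rangle\le h_j$ and
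$$\int\exp\big(\ell\langle g,x\rangle-h_j(x)-\tfrac12|x-\xi|^2\big)dx\le(2\pi ev)^{d/2}\quad\text{for all }\xi.\tag{4}$$
It is compact by Fatou's lemma.

The matrix $\ell^{-1}\mathbb E[\nabla U_j\mid\mathcal E]$ in the hypothesis belongs to $\mathcal G_j$. Indeed, the linear bound follows from Proposition 3.1. If $\operatorname{dom}h_j$ is null, as it is when $\Pi_j$ lies in a hyperplane, then (4) is trivial. Otherwise (4) follows from (2), the inequality $V_j(\delta+x)-V_j(\delta)\le h_j(x)$, and the convexity in $g$ of the logarithm of the integral.

Fix $\theta\in\mathcal M_r$ and apply the hypothesis at $\Theta=t\theta$, obtaining events $\mathcal E_t$. Along some sequence $t\to\infty$, the index $j$ is constant and the matrices just described converge to some $g\in\mathcal G_j$. For any real $\alpha<h_j(\theta)$,
$$\mathbb E\big[(\alpha-\langle\nabla U_j(t\theta+Z),\theta\rangle)_+\mid\mathcal E_t\big]\le4N\,\mathbb E\big(\alpha-\langle\nabla U_j(t\theta+Z),\theta\rangle\big)_+\longrightarrow0 .$$
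Here we used Proposition 3.1 and dominated convergence, which applies because $\nabla U_j$ is Lipschitz. Hence $\ell\langle g,\theta\rangle=h_j(\theta)$.

Discard the empty $\mathcal G_j$ and define $F_j$ as in Lemma B.1. We have shown that the sets
$$\mathcal C_j=\{u:h_j(BA)=\ell F_j(u)\}$$
cover the whole space. They are closed, since $h_j(BA)-\ell F_j(u)$ is nonnegative and lower semicontinuous.

*Step 2: midpoints.* By Lebesgue's density theorem, we can choose $u$ as in Lemma B.1 that is also a density point of some $\mathcal C_j$. Let $g\in\mathcal G_j$ be a maximizer at $u$, let $\theta=BA$, and put $\psi=h_j/\ell-\langle g,\cdot\rangle$. This function is nonnegative and sublinear, and $\psi(\theta)=0$. So $\psi(s\theta+x)$ decreases, as $s\to\infty$, to a sublinear function of $x$.

Let $\Psi$ be the closure of this limit. The two agree almost everywhere (Rockafellar, 1970, Theorem 7.4). Taking $\xi=s\theta$ in (4), monotone convergence gives
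$$\int e^{-\ell\Psi(x)-|x|^2/2}dx\le(2\pi ev)^{d/2}.\tag{5}$$

Fix $w=(b,a)$. Since $u$ is a density point, there are $w_\tau=(b_\tau,a_\tau)\to w$ as $\tau\downarrow0$ with both $u\pm\tau w_\tau\in\mathcal C_j$. The two corresponding matrices sum to $2\theta+2\tau^2b_\tau a_\tau$. Sublinearity and Lemma B.1 give
$$2\tau^2\,\psi(\tau^{-2}\theta+b_\tau a_\tau)\le\tau^2Q(w)+o(\tau^2).$$
Therefore $\Psi(ba)\le\frac12Q(w)\le\frac12H(w)$.

*Step 3: volume.* Lemma B.2 now applies, and Lemma B.1 gives $\kappa\le CN^{1/(rn)}=C/\varepsilon$. Dilate the set in Lemma B.2 by $m/(\ell r)$. On the dilated set, $\ell\Psi\le d$ and $|x|^2/2\le nm^2/\ell^2\le d$. By (5) and (A1),
$$\sqrt{2\pi ev}\ \ge\ e^{-2}\cdot\frac2{\sqrt d}\cdot\frac m\ell\sqrt{\frac n\kappa}.$$
Squaring gives $v\ge c\varepsilon m/\ell^2$. ∎

## C Weighted Normal Product Proof

We prove Theorem 3.6. Take $p=2$ for the mean and $p=1$ for a draw, so that $\lambda^2=m(\rho\varepsilon)^{-1/(p+1)}$. Fix $Y$, write $\mathbb E_Y$ for posterior expectation under the selected prior $\mathrm{WNP}(\Lambda)$, and put $\mu=m+\|Z\|^2$.

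Split $Y=\hat Y+Y'$, where $\hat Y$ is the best rank $r$ approximation. Then
$$YY^\top=\hat Y\hat Y^\top+Y'Y'^\top,\qquad\|Y'\|\le\|Z\|,\qquad|\hat Y-\Theta|^2\le8r\mu .$$

*A reference point.* Take a thin SVD $\Lambda^{1/2}\hat Y=ODO'^\top$, and set
$$g=\Lambda^{1/2}OO'^\top,\qquad W_0=\Lambda^{-1/2}ODO^\top\Lambda^{-1/2},\qquad\Lambda'=\Lambda-gg^\top.$$
Then $W_0g=\hat Y$, $\Lambda'\succeq0$ and $\Lambda'W_0=0$. Moreover, $\Lambda'$ has eigenvalue $\lambda^2$ with multiplicity at least $n-2r$.

Each column of $O$ is proportional to $\Lambda^{1/2}z$ for a unit vector $z$ in the column space of $\hat Y$. The choice of $J$ ensures $|(I-P_J)z|\le3\varepsilon$. Hence $z^\top\Lambda^2z\le10\lambda^4\varepsilon^2$, while $z^\top\Lambda z\ge\lambda^2\varepsilon$. It follows that
$$|g|^2=\operatorname{tr}O^\top\Lambda O\le10r\lambda^2\varepsilon.$$

*Integration by parts.* Let $w_1\ge\dots\ge w_n$ be the eigenvalues of $W$. Let $S=W(I+W)^{-1}$, with eigenvalues $s_i=w_i/(1+w_i)$. Given $W$ and $Y$, the matrix $X$ has mean $SY$ and independent columns of covariance $S$. The posterior density of $W$ is proportional to $e^{-F/2}$, where
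$$F(W)=\operatorname{tr}Y^\top(I+W)^{-1}Y+\operatorname{tr}\Lambda W-m\log\det S.$$
With $G=(I+W)^{-1}\hat Y$, we have $\nabla F=\Lambda'+(gg^\top-GG^\top)-\Xi$, where
$$\Xi=(I+W)^{-1}Y'Y'^\top(I+W)^{-1}+mW^{-1}(I+W)^{-1}\succeq0.$$

Let $f(W)=WS^p$ and $T=f(W)-W_0$. The density vanishes like $(\det W)^{m/2}$ at the boundary of the cone, has locally integrable gradient, and decays exponentially, so we may integrate by parts. Since $f'(w)\le3(w/(1+w))^p$, (A4) gives
$$\mathbb E_Y\langle\nabla F,T\rangle=2\,\mathbb E_Y\operatorname{div}T\le6n\,\mathbb E_Y\operatorname{tr}S^p.\tag{6}$$

We bound the three parts of $\langle\nabla F,T\rangle$. The properties of $\Lambda'$ and the inequality $w_i\ge s_i$ give
$$\langle\Lambda',T\rangle\ge\lambda^2\sum_{i>2r}s_i^{p+1}.$$
Since $W_0\succeq0$, we have $\langle\Xi,T\rangle\le\langle\Xi,f(W)\rangle\le\mu\operatorname{tr}S^p$.

For the remaining part, let $\Gamma=I+W-f(W)$. Then $I\preceq\Gamma\preceq3I$ and $W_0g-f(W)G=\Gamma G$. Expanding,
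$$\begin{aligned}\langle gg^\top-GG^\top,T\rangle&=\big\langle(G-g)(G-g)^\top,f(W)+W_0\big\rangle+2\langle G-g,\Gamma G\rangle\\&\ge\langle G,\Gamma G\rangle-\langle g,\Gamma g\rangle\ \ge\ |G|^2-3|g|^2.\end{aligned}$$

Insert these three bounds in (6) and add $\mu\,\mathbb E_Y\operatorname{tr}S^p$ to both sides. Use $s_i\le1$ for $i\le2r$, and $8\mu s^p-\lambda^2s^{p+1}\le8\mu(8\mu/\lambda^2)^p$ for the other indices. We obtain
$$\mathbb E_Y\big[|G|^2+\mu\operatorname{tr}S^p\big]\le30r\lambda^2\varepsilon+16r\mu+8n\mu(8\mu/\lambda^2)^p.\tag{7}$$

*Risk.* Since $SY-\hat Y=SY'-G$,
$$|SY-\Theta|^2\le3\big(|G|^2+\mu\operatorname{tr}S^2+8r\mu\big).$$
By Jensen's inequality, (7) with $p=2$ bounds the squared error of the posterior mean, up to a constant factor. A draw adds $m\operatorname{tr}S$, and $\operatorname{tr}S^2\le\operatorname{tr}S$, so (7) with $p=1$ bounds its error in the same way. By (A1), the right side of (7) has expectation at most $Cd[\rho+(\rho\varepsilon)^{p/(p+1)}]$. ∎

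## D Nuclear Norm Distribution Proofs

### D.1 Fixed $\lambda$

We prove Proposition 4.1. Keep $p$, $\mu$ and $\mathbb E_Y$ as above, now with prior $\mathrm{NND}(\lambda)$ and $\lambda^2=m\rho^{-1/(p+1)}$. Put $\beta=r\lambda^2+n\mu(\mu/\lambda^2)^p$. By (A1), it suffices to bound the squared error given $Y$ by $C(\mu/m)^2\beta$.

Integration by parts gives $Y-\delta=\lambda\,\mathbb E_Y\nabla\|X\|_*$, which has operator norm at most $\lambda$. So $|\delta-\Theta|^2+\operatorname{tr}\Sigma\le2n(\lambda^2+\mu)$. This is at most $C\beta$ if $\lambda<4\sqrt\mu$ or $r>n/4$. Assume from now on that neither holds.

Let $\chi(\sigma)=\min(1,\sigma^2/\mu)^p$, and let $f(\sigma)=\sigma\chi(\sigma)$ act on the singular values $\sigma_1\ge\dots\ge\sigma_n$ of $X$. This map is Lipschitz. Define
$$\Delta=f(X)-\Theta,\qquad X^\circ=X-f(X),\qquad K=\sum_i\chi(\sigma_i),\qquad\tau=\sum_{i>r}f(\sigma_i).$$
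Then $\|X^\circ\|\le\sqrt\mu$ and $\sum_i\sigma_i(X^\circ)^{2p}\le\mu^pK$. The inequalities of Weyl and Mirsky give
$$\|\Delta\|_*\le\sqrt{2r}\,|\Delta|+\tau,\qquad\|f(X)\|_*-\|\Theta\|_*\ge\tau-\sqrt r\,|\Delta|.$$
Since $X-Y=\Delta+X^\circ-Z$, integration by parts and (A4) give
$$\mathbb E_Y\big[|\Delta|^2-2\sqrt\mu\,\|\Delta\|_*+\lambda(\|f(X)\|_*-\|\Theta\|_*)\big]\le\mathbb E_Y\operatorname{div}f(X)\le6m\,\mathbb E_YK .$$
Hence $\mathbb E_Y[|\Delta|^2+\lambda\tau]\le4r\lambda^2+12\mu\,\mathbb E_YK$. Use $\chi\le1$ for $i\le r$, and $(13\mu-\lambda\sigma)\chi(\sigma)\le C\mu(\mu/\lambda^2)^p$ for $i>r$. This yields
$$\mathbb E_Y[|\Delta|^2+\mu K]\le C\beta.\tag{8}$$
For $p=1$ we are done, because $X-\Theta=\Delta+X^\circ$.

For $p=2$ it remains to bound $|\mathbb E_YX^\circ|$. Rotate so that the last $m-r$ columns of $\Theta$ vanish, and mark these columns with a subscript 2. The first $r$ columns of $X^\circ$ have squared norm at most $r\mu$. The prior is invariant under rotations of the last $m-r$ columns. Differentiating along such a rotation gives, for each skew matrix $A$,
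$$\mathbb E_Y\big[X_2^\circ A+X_2^\circ\langle X_2^\top Z_2,A\rangle\big]=0.$$
Multiply by $A$ on the right and sum over $A=e_ie_k^\top-e_ke_i^\top$ with $i<k$:
$$(m-r-1)\,\mathbb E_YX_2^\circ=\mathbb E_Y\big[X_2^\circ(X_2^\top Z_2-Z_2^\top X_2)\big].$$
Since $X_2=X_2^\circ+\Delta_2$, Hölder's inequality for Schatten norms bounds the Frobenius norm of the right side by $2\mu\,\mathbb E_Y[\sqrt{\mu K}+|\Delta|]$. Now $m-r-1\ge m/2$, and (8) completes the proof. ∎

### D.2 Learned $\lambda$

We prove Proposition 4.2. Assume $R_{\rm mean}<\infty$, and let $D=\sup_{\Theta\in\mathcal M_r}\mathbb E\operatorname{tr}\Sigma(Y)$. By (1), $D\le\min(R_{\rm post},\sqrt{dR_{\rm mean}})$. It therefore suffices to prove $DR_{\rm mean}\ge cd^2\rho$. Put $\ell=\sqrt{R_{\rm mean}/r}$ and $s=m/\ell\le\sqrt m$.

Let $\Theta=t\theta$, where $\theta$ has rank $r$ and unit nonzero singular values. Draw the hyperparameter $\eta$ from its posterior, and write $z=\delta_\eta(Y)$ and $G=Y-z$. By the law of total covariance, $\mathbb E[\operatorname{tr}\Sigma_\eta+|z-\delta|^2]\le D$. So $z-\Theta$ and $G$ are bounded in $L^2$ uniformly in $t$.

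As $t\to\infty$, the event $\mathcal E=\{\|z\|_*\ge ns\}$ has probability tending to one, and the bounded matrix $z/\|z\|_*$ tends to $\theta/r$ in probability. Put $\alpha=ns/\|z\|_*$. Since $|\mathbb EG|=|\Theta-\mathbb E\delta|\le\sqrt{R_{\rm mean}}$,
$$\mathbb E[\alpha\langle G,z\rangle\mid\mathcal E]\le ns\ell+o(1)=d+o(1).$$

Averaging cyclic permutations of the singular values shows that the convex hull of the orbit of $z$ contains $(\|z\|_*/n)[I,0]$. It therefore contains the operator norm ball of radius $\|z\|_*/n$. On $\mathcal E$, invariance and convexity then give $V_\eta((1-\alpha)z+x)\le V_\eta(z)$ whenever $\|x\|\le s$. Apply (2) with $\xi=-\alpha z$, and use (A1) and the symmetry of the ball:
$$\det(2\pi e\Sigma_\eta)^{1/2}\ge e^{-\alpha\langle G,z\rangle}\int_{\|x\|\le s}e^{\langle G,x\rangle-|x|^2/2}dx\ge e^{-\alpha\langle G,z\rangle-d/2}\Big(\frac s{4\sqrt m}\Big)^d.$$
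Take logarithms, average over $\mathcal E$, and let $t\to\infty$. By concavity of the logarithm, $D/d\ge cs^2/m=cd\rho/R_{\rm mean}$, as required. ∎
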